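# Global Convergence of the Weiszfeld Algorithm for Concave-Cost Weber Problems with Random Demand

Claude

*Autonomous unpublished manuscript*

When cost is a power $K<1$ of the $l_p$ distance, every demand point of a Weber problem is a local minimum. This paper determines how much smoothing the Weiszfeld algorithm needs to escape all of these minima, for $1<p\le2$, $0<K<1$ and a large number $n$ of independent, equally weighted demand points. Suppose demand is uniform on a convex region of the plane, the smoothing constant $\epsilon$ tends to zero, and $1/(n\epsilon^{1-K})\to\lambda$. Then the probability that the algorithm reaches the global minimum of the smoothed problem from every starting point tends to $e^{-\kappa\lambda}$, with $\kappa$ explicit. A second, unsmoothed phase solves the original problem with probability tending to one, provided its iterates are defined. The results extend to higher dimensions under a regularity condition on the demand density.

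ECONOMIES OF DISTANCE led Cooper (1968) to study Weber problems in which cost is a concave power of distance. Morris (1981) extended the model to $l_p$ distances and introduced a smoothing constant into it. With equal weights and demand points $a_1,\dots,a_n\in\mathbb R^N$, his problem is

$$\text{minimize } C_\epsilon(x)=\frac1n\sum_{j=1}^n k_\epsilon(x-a_j),\tag{1}$$

where

$$k_\epsilon=L_\epsilon^K,\qquad L_\epsilon(y)=\Big[\sum_{t=1}^N(y_t^2+\epsilon)^{p/2}\Big]^{1/p}.$$

The original problem has $\epsilon=0$. For $K<1$, Morris showed that each $a_j$ is a local minimum of $C_0$, and his convergence theorem promises only a stationary point. Yet both authors often obtained the global optimum in experiments. Morris suggested following a smoothed run by an unsmoothed one, and hypothesized that entrapment becomes more likely as $K$ decreases.

The convex case $K=1$ is now well understood; see Brimberg and Love (1993) and Beck and Sabach (2015). For $K<1$, later analyses such as Chaudhury (2013) still end at stationary points, and global solutions are sought by branch and bound, as in Hansen et al. (1985). The closest work in method is that of Mei et al. (2018), who compare the stationary points of a smooth sample objective with those of its expectation through uniform convergence of gradients and Hessians. That idea is used here too. It cannot locate the critical value of $\epsilon$, because at that value a single term of (1) has unbounded negative curvature.

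Three theorems are proved below. For uniform demand on a convex planar region, with $1<p\le2$ and $n\to\infty$, they say the following.

1. A vanishing amount of smoothing gives global linear convergence at a rate independent of $n$. Morris's two-phase procedure, when defined, converges to the exact optimum. Both statements hold with probability tending to one.
2. The critical smoothing constant has order $n^{-1/(1-K)}$. At that order the number of nonglobal local minima is asymptotically Poisson.
3. The probability that a demand point solves the original problem is asymptotic to an explicit multiple of $n^{-K/(2-K)}$.

The critical length $\sqrt\epsilon$ is far smaller than the spacing $n^{-1/2}$ of the demand points. Thus the local minima disappear long before neighboring cusps are blended together.

## 1. FORMALIZATION

Fix $N\ge2$, $1<p\le2$ and $0<K<1$. The $a_j$ are independent, with a bounded density $f$ supported in the interior of a closed box $Q$. Write $k=k_0$ and

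$$F(x)=\int k(x-y)f(y)\,dy.$$

Bars denote Euclidean norm, operator norm or volume. The letters $A$ and $c$ denote positive constants independent of $n$ and $\epsilon$, which may change from line to line. Note that $L_\epsilon(y)\ge\|y\|_p\ge|y|$ and $L_\epsilon\ge\sqrt\epsilon$.

Put $L=L_\epsilon$ and $\psi(z)=z(z^2+\epsilon)^{p/2-1}$. Then $\partial_tL=L^{1-p}\psi(y_t)$, so $|\partial_tL|\le1$. For any smooth $\chi$,

$$\nabla^2[\chi(L)]=\chi'(L)L^{1-p}\operatorname{diag}(\psi'(y_t))+\Big[\chi''(L)-(p-1)\frac{\chi'(L)}L\Big]\nabla L\nabla L^T,\tag{2}$$

where

$$(p-1)(z^2+\epsilon)^{p/2-1}\le\psi'(z)\le(z^2+\epsilon)^{p/2-1}.\tag{3}$$

**PROPERTY 1.** *$F$ is twice continuously differentiable. On any bounded set, $\int|\nabla k_\epsilon-\nabla k|=o(\sqrt\epsilon)$ as $\epsilon\to0$.*

*Proof.* Let $\Gamma(y)=\|y\|_p^{K-p}\sum_t|y_t|^{p-2}$. This function is homogeneous of degree $K-2>-N$ and integrable on the unit sphere, so it is locally integrable. By (2) and (3), $|\nabla^2k_\epsilon|\le A\Gamma$. Hence $k_\epsilon$ and its first two derivatives converge in $L^1$ on bounded sets. Their convolutions with $f$ converge locally uniformly, which proves the first assertion.

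The derivative of $\partial_tk_\epsilon=KL^{K-p}\psi(y_t)$ with respect to $\sqrt\epsilon$ is also bounded by $A\Gamma$, and it tends to zero almost everywhere as $\epsilon\to0$. Dominated convergence gives the second assertion. ∎

Call the demand *regular* if $F$ has exactly one stationary point $x^*$, the matrix $H=\nabla^2F(x^*)$ is positive definite, and $f$ is continuous and positive at $x^*$. Some such condition is needed, since strict local minima of $F$ persist in large samples.

For Euclidean distances, uniqueness questions of this kind go back to Hensley (1976), who treated logarithmic cost on convex regions with an axis of symmetry. See also O'Hara (2012) and Sakata (2016). The next two properties supply what is needed here.

**PROPERTY 2.** *Uniform demand on any convex body $\Omega\subset\mathbb R^2$ is regular.*

*Proof.* Write $z^{\langle b\rangle}=|z|^b\operatorname{sgn}z$. If $u_t=\ell_t^{\langle p-1\rangle}$, then

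$$\partial_uk(y)=K\|y\|_p^{K-p}\big[(\ell_1y_1)^{\langle p-1\rangle}+(\ell_2y_2)^{\langle p-1\rangle}\big]$$

has the sign of $\ell\cdot y$. Therefore $\Omega$ cannot lie on one side of a line through a stationary point, and every stationary point is interior to $\Omega$.

Place a stationary point at the origin, and suppose its Hessian annihilates some $u\ne0$. Then $g=\partial_uk$ satisfies $\int_\Omega g=0$ and $\int_\Omega\nabla g=0$. For a field $X(y)=e+\beta y$, homogeneity gives $\operatorname{div}(gX)=e\cdot\nabla g+\beta(K+1)g$. With $\nu$ the outer normal, it follows that

$$\int_{\partial\Omega}g\,X\cdot\nu=0.\tag{4}$$

The line on which $g$ changes sign cuts a chord from $\Omega$. Take supporting lines at the two ends of this chord. If they meet at a point $P$, let $X=y-P$. If they are parallel, let $X$ be their common direction.

For $y\in\partial\Omega$ with $X(y)\neq0$, the line through $y$ in direction $X(y)$ meets the chord at some $y'$, and convexity gives $(y-y')\cdot\nu(y)\ge0$. The vector $y-y'$ is a positive multiple of $X(y)$ on one side of the chord and a negative multiple on the other. So the integrand in (4) has one sign. Since $X\cdot\nu$ does not vanish almost everywhere, (4) is impossible.

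Thus all stationary points are nondegenerate. The same argument applies to every exponent in $[K,p]$, and $\nabla F$ and $\nabla^2F$ depend continuously on the exponent. By compactness and the implicit function theorem, the number of stationary points is the same for all these exponents. At exponent $p$ the function $F$ is strictly convex, so the number is one. That point is the global minimizer, and its nonsingular Hessian is positive definite. ∎

**PROPERTY 3.** *In any dimension, demand is regular if $f$ is even in each coordinate, nonincreasing in each $|y_t|$, and continuous at $0$.*

*Proof.* Such a density is a mixture of length measures on segments $\{|y_t|\le b\}$, with $b>0$ and the remaining coordinates $y'$ fixed. A segment contributes

$$k(x_t+b,\,x'-y')-k(x_t-b,\,x'-y')$$

to $\partial_tF(x)$, and this has the sign of $x_t$. Hence $0$ is the only stationary point. By symmetry $H$ is diagonal. Taking $x'=0$, dividing by $x_t$ and applying Fatou's lemma as $x_t\downarrow0$ gives $H_{tt}>0$. ∎

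## 2. THE ALGORITHM

Let

$$M_t(x)=\frac Kn\sum_j[(x_t-a_{jt})^2+\epsilon]^{p/2-1}L_\epsilon(x-a_j)^{K-p}.$$

Morris's iteration is $x^{r+1}=T(x^r)$, where

$$T_t(x)=x_t-\partial_tC_\epsilon(x)/M_t(x).$$

Each $T_t(x)$ is a weighted average of the $a_{jt}$. Consequently all stationary points, and all iterates after $x^0$, lie in $Q$. Global minimizers also lie in $Q$, since projecting an exterior point onto $Q$ reduces every term of (1). The following is a quantitative form of Morris's descent lemma.

**PROPERTY 4.** *If all $M_t(x)$ are finite, then $C_\epsilon\le C_\epsilon(x)$ on the segment from $x$ to $T(x)$, and*

$$C_\epsilon(x)-C_\epsilon(T(x))\ge\frac12\sum_tM_t(x)(T_t(x)-x_t)^2=\frac12\sum_t\frac{(\partial_tC_\epsilon(x))^2}{M_t(x)}.\tag{5}$$

*Proof.* The function $k_\epsilon$ is concave in $(y_1^2,\dots,y_N^2)$. Summing its tangent bounds gives

$$C_\epsilon(z)\le C_\epsilon(x)+\nabla C_\epsilon(x)\cdot(z-x)+\tfrac12\sum_tM_t(x)(z_t-x_t)^2.$$

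The right side is a convex quadratic minimized at $T(x)$. ∎

For $\epsilon>0$ the $M_t$ are bounded, so (5) makes every cluster point stationary. If there is only one stationary point, the algorithm converges to it from every start.

## 3. CONVERGENCE PROOF

Demand is assumed regular from now on. Three lengths occur:

$$h=n^{-1/(2-K)},\qquad\rho=h(\log n)^{4/(p-K)},\qquad s=n^{-1/N}.$$

They satisfy $h\ll\rho\ll s$, and $n\rho^N$ is bounded by a negative power of $n$ for large $n$. Also

$$nh^{2-K}=1,\qquad \rho^{K-1}/n=o(h),\qquad\rho^{K-2}\le h^{p-2}\rho^{K-p}=n/\log^4n.\tag{6}$$

The plan is to blunt the cusps, analyze the blunted objective, and then restore the cusps. Fix a smooth, nonnegative, nondecreasing function $\chi_1$ that is constant on $[0,\frac12]$ and equals $z^K$ for $z\ge1$. Put $\chi(z)=\rho^K\chi_1(z/\rho)$ and $\tilde k_\epsilon=\chi(L_\epsilon)$. Let $\tilde C_\epsilon$ be (1) with $\tilde k_\epsilon$ in place of $k_\epsilon$.

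The two kernels agree where $|y|\ge\rho$, and they agree everywhere if $\epsilon\ge\rho^2$. Moreover $|k_\epsilon-\tilde k_\epsilon|\le\rho^K$, and

$$|\nabla\tilde k_\epsilon|\le A\max(L,\rho)^{K-1},\qquad|\nabla^2\tilde k_\epsilon|\le A\max(L,\rho)^{K-p}\sum_t(y_t^2+\epsilon)^{p/2-1}.\tag{7}$$

An event has *overwhelming probability* if it fails with probability $O(n^{-b})$ for every $b$. The $o(\cdot)$ bounds below are deterministic and uniform on the events in question.

**LEMMA 1.** *Let $g_\zeta$ be functions on $Q$, possibly depending on $n$, with $\zeta$ ranging over a subset of a fixed bounded set in a Euclidean space. Suppose*

$$|g_\zeta|\le\frac{An}{\log^4n},\qquad \mathbb E|g_\zeta(a_1)|\le A,\qquad|g_\zeta-g_{\zeta'}|\le n^A|\zeta-\zeta'|^{c}.$$

*Then, with overwhelming probability, $\frac1n\sum_jg_\zeta(a_j)=\mathbb Eg_\zeta(a_1)+o(1)$ uniformly in $\zeta$.*

*Proof.* The variances are at most $An/\log^4n$. By Bernstein's inequality, a deviation exceeding $1/\log n$ at a given $\zeta$ has probability at most $2\exp(-c\log^2n)$. Take a union bound over a net of polynomial size, fine enough to approximate every $g_\zeta$ within $1/n$. ∎

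**LEMMA 2.** *Let $\rho^2\le\bar\epsilon_n\to0$. With overwhelming probability the following hold for all $0\le\epsilon\le\bar\epsilon_n$.*

(a) *$\tilde C_\epsilon$ has exactly one stationary point $\tilde x_\epsilon$ in $Q$. It satisfies $\tilde x_\epsilon=x^*+o(1)$, and for $x\in Q$,*

$$c|x-\tilde x_\epsilon|^2\le\tilde C_\epsilon(x)-\tilde C_\epsilon(\tilde x_\epsilon)\le A|\nabla\tilde C_\epsilon(x)|^2.\tag{8}$$

(b) *Write $\tilde x=\tilde x_0$. For $|x-\tilde x|\le1/\log n$,*

$$\nabla\tilde C_0(x)=H(x-\tilde x)+o(|x-\tilde x|+h).$$

(c) *If $\epsilon\le\rho^2$, then $\nabla\tilde C_\epsilon=\nabla\tilde C_0+o(\rho)$ on $Q$, and $\tilde x_\epsilon=\tilde x+o(\rho)$.*

(d) *For $\epsilon=\rho^2$, all $M_t\le A$ on $Q$. For $0<\epsilon\le\rho^2$ and $x\in Q$,*

$$\frac1n\sum_j|\nabla^2\tilde k_\epsilon(x-a_j)|\le A\rho/\sqrt\epsilon.$$

*Proof.* Lemma 1 will be applied with $x$ and $\sqrt\epsilon$ among the parameters. Its continuity condition holds in each application. Indeed, $L$ is Lipschitz and $\psi$ is Hölder continuous jointly in position and $\sqrt\epsilon$, and every other base raised to a negative power is at least a constant times a power of $\rho$. As in Property 1, $\tilde k_\epsilon$ and its first two derivatives converge in $L^1$ on bounded sets to those of $k$, uniformly for $\epsilon\le\bar\epsilon_n$.

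(a) Lemma 1 gives $\tilde C_\epsilon=F+o(1)$ and $\nabla\tilde C_\epsilon=\nabla F+o(1)$ on $Q$.

In (2), replace $\psi'(y_t)$ by the smaller quantity $(p-1)(y_t^2+\epsilon+\rho^2)^{p/2-1}$. The resulting matrix is a lower bound for $\nabla^2\tilde k_\epsilon$. It is bounded by $A\rho^{K-2}$ and by $A\Gamma$, and it converges almost everywhere to $\nabla^2k$. Lemma 1 therefore gives $\nabla^2\tilde C_\epsilon\succeq\nabla^2F-o(1)I$ for $\epsilon>0$.

So $\tilde C_\epsilon$ is strongly convex, with a fixed modulus, on a fixed ball $U$ about $x^*$. This extends to $\epsilon=0$ by continuity. On $Q\setminus U$, both $|\nabla F|$ and $F-F(x^*)$ are bounded away from zero. These facts give (a).

(b) For $|z|\le1$ consider

$$g(a)=h^{-1}[\nabla\tilde k_0(x+hz-a)-\nabla\tilde k_0(x-a)].$$

In (2), the rank-one term is $O(\rho^{K-2})$, and the $t$th entry of the diagonal term is $O(\rho^{K-p}|y_t|^{p-2})$. Integrating along the segment gives $|g|\le Ah^{p-2}\rho^{K-p}$. Integrability of $\Gamma$ gives $\mathbb E|g|\le A$. Thus Lemma 1 applies, by (6).

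It follows that the increments of $\nabla\tilde C_0$ and $\nabla F$ over any segment of length at most $h$ differ by $o(h)$. Divide the segment from $\tilde x$ to $x$ into such pieces, and use $\nabla^2F=H+o(1)$ along it.

(c) The function $\rho^{-1}(\nabla\tilde k_\epsilon-\nabla\tilde k_0)$ is bounded by $A\rho^{K-2}$. Its $L^1$ norm on bounded sets is $o(1)$, by Property 1 and the estimate

$$\int|\nabla\tilde k_\epsilon-\nabla k_\epsilon|\le A\rho^{N+K-1}=o(\rho).$$

Lemma 1 gives the first assertion, and (8) gives the second.

(d) For $\epsilon=\rho^2$, the summands of $M_t$ are bounded by $A\rho^{K-2}$ and by $A\Gamma$, so Lemma 1 applies. For $\epsilon\le\rho^2$ we have

$$y_t^2+\epsilon\ge(\epsilon/\rho^2)(y_t^2+\rho^2),\qquad\max(L_\epsilon,\rho)\ge cL_{\rho^2}.$$

By (7) and the bound on $M_t$, the average in (d) is at most $A(\rho/\sqrt\epsilon)^{2-p}\le A\rho/\sqrt\epsilon$. ∎

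Outside the event of Lemma 2, set $\tilde x=x^*$. The next lemma shows that the demand points near $\tilde x$ behave as though $\tilde x$ had been chosen in advance.

**LEMMA 3.** *Fix $m$, and fix bounded sets $W_1,\dots,W_m$ whose boundaries have measure zero. If $h\le\sigma=\sigma_n\to0$, then*

$$\Pr(a_i\in\tilde x+\sigma W_i\text{ for all }i\le m)=(f(x^*)\sigma^N)^m\Big(\prod_i|W_i|+o(1)\Big).$$

*In particular, the points $z_j=(a_j-\tilde x)/s$ converge in distribution to a Poisson process of intensity $f(x^*)$.*

*Proof.* Let $x'$ be the lexicographically first minimizer over $Q$ of $\sum_{j>m}\tilde k_0(x-a_j)$. Projection onto $Q$ does not increase this sum, so $x'$ is an unconstrained minimizer and the gradient of the sum vanishes there. By (6) and (7),

$$|\nabla\tilde C_0(x')|\le Am\rho^{K-1}/n=o(h).$$

By (8), with overwhelming probability, $x'=\tilde x+o(\sigma)=x^*+o(1)$.

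The point $x'$ is independent of $a_1,\dots,a_m$. Replace $\tilde x$ by $x'$, and replace each $W_i$ by a slightly smaller or slightly larger set. Conditioning on $x'$ and using the continuity of $f$ at $x^*$ gives the formula. For $\sigma=s$, the formula says that the joint factorial moments of the counts converge to those of the Poisson process. ∎

**LEMMA 4.** *Except with probability $O(n^{-N})$, the following hold for all $0\le\epsilon\le\rho^2$. Every global minimizer of $C_\epsilon$ is within $o(\rho)$ of $\tilde x$. If $\epsilon>0$, every stationary point of $C_\epsilon$ is within $A\epsilon^{(K-1)/2}/n+o(\rho)$ of $\tilde x$.*

*Proof.* The probability that some ball of radius $\rho$ contains more than $J$ demand points is at most $n(An\rho^N)^J$. This is $O(n^{-N})$ for a suitable fixed $J$. Otherwise,

$$|C_\epsilon-\tilde C_\epsilon|\le J\rho^K/n=o(\rho^2),\qquad|\nabla C_\epsilon-\nabla\tilde C_\epsilon|\le AJ\epsilon^{(K-1)/2}/n.$$

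Apply (8) and Lemma 2(c). ∎

**THEOREM 1.** *Let $N\ge2$, $1<p\le2$ and $0<K<1$, let demand be regular, and run the algorithm with $\epsilon=\rho^2$. There are constants $A$ and $\vartheta<1$ with the following properties.*

(i) *Except with probability $O(n^{-N})$, the function $C_\epsilon$ has a single stationary point $\bar x$, every global minimizer of $C_0$ is within $\rho$ of $\bar x$, and*

$$|x^r-\bar x|\le A\vartheta^r\quad\text{for every }x^0\text{ and every }r\ge1.$$

(ii) *Except with probability $O(n\rho^N)$, the function $C_0$ has a unique global minimizer, and the following holds for every $x^0$. If $\epsilon$ is reset to zero after at least $A\log n$ iterations, the subsequent iterates converge to that minimizer. For $p<2$ it is assumed that no iterate of the second phase shares a coordinate with a demand point. For $p=2$ no such assumption is needed.*

*Proof.* (i) Here $C_\epsilon=\tilde C_\epsilon$, so $\bar x=\tilde x_\epsilon$. By (5), Lemma 2(d) and (8),

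$$C_\epsilon(x)-C_\epsilon(T(x))\ge c|\nabla C_\epsilon(x)|^2\ge c\,[C_\epsilon(x)-C_\epsilon(\bar x)]$$

on $Q$. The optimality gap therefore decreases geometrically, and (8) gives the bound on $|x^r-\bar x|$. Lemmas 2(c) and 4 locate the minimizers of $C_0$.

(ii) By Lemma 3, except with probability $O(n\rho^N)$, no demand point is within $2\rho$ of $\tilde x$. Then $C_0=\tilde C_0$ on the closed ball $V$ of radius $\rho$ about $\tilde x$. By Lemma 4, $\tilde x$ is the unique global minimizer of $C_0$.

The second phase starts within $o(\rho)$ of $\tilde x$. By Lemma 2(b), its initial optimality gap is $o(\rho^2)$. On $\partial V$ the gap is at least $c\rho^2$. By the segment assertion of Property 4, the iterates remain in $V$. For $p=2$ they are therefore defined.

The $M_t$ are bounded below on $Q$, so (5) shows that the step lengths tend to zero. It also shows that, at a cluster point, each coordinate either equals some $a_{jt}$ or has $\partial_tC_0=0$. For $p=2$ the latter always holds, since the $M_t$ are bounded on $V$. As $C_0$ is strictly convex on $V$, there are only finitely many such points. Hence the sequence converges.

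It remains to exclude a nonstationary limit, for which we use the repulsion argument of Kuhn (1973) and Brimberg and Love (1993). Suppose $\partial_tC_0\ne0$ at the limit. Then $p<2$, and $d_r=|x_t^r-a_{jt}|$ is positive and tends to zero for some $j$. For the given sample, $M_t(x^r)=O(d_r^{p-2})$. The step in coordinate $t$ is therefore at least a positive constant times $d_r^{2-p}$, which eventually exceeds $3d_r$ because $p>1$. This gives $d_{r+1}\ge2d_r$, a contradiction. The limit is stationary and so equals $\tilde x$. ∎

## 4. THE CRITICAL SMOOTHING CONSTANT

Much less smoothing than $\rho^2$ removes the traps. A demand point creates a trap when the gradient of its own term can cancel that of all the others. Since $\nabla k_\epsilon(\sqrt\epsilon\,u)=\epsilon^{(K-1)/2}\nabla k_1(u)$, the relevant set is

$$D=\{\nabla k_1(u):u\in\mathbb R^N\},$$

where $k_1$ is the kernel with $\epsilon=1$.

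**LEMMA 5.** *$D$ is a compact neighborhood of $0$ whose boundary has measure zero. If $v\ne0$ is interior to $D$, then $k_1(u)-v\cdot u$ has exactly two stationary points. One is a nondegenerate local minimum and the other is a nondegenerate saddle.*

*Proof.* Let $\varphi(z)=(1+z^2)^{p/2}$, whose derivative is an increasing bijection of $\mathbb R$. For $v\ne0$ and $\tau>0$, define $u(\tau)$ by $\varphi'(u_t)=\tau v_t$. Put

$$S=\sum_t\varphi(u_t),\qquad G(\tau)=(K/p)\,\tau S^{K/p-1}.$$

Then $\nabla k_1(u(\tau))=G(\tau)v$, and the stationary points correspond exactly to the roots of $G=1$. Now

$$\frac{d\log\varphi(u_t)}{d\log\tau}=\frac{\varphi'(u_t)^2}{\varphi(u_t)\varphi''(u_t)}=\frac{pu_t^2}{1+(p-1)u_t^2},$$

which increases strictly with $\tau$ when $v_t\ne0$. Hence $\log S$ is strictly convex in $\log\tau$, and $\log G$ is strictly concave.

Also $G\to0$ as $\tau\to0$. The same is true as $\tau\to\infty$, because $S$ grows like $\tau^{p/(p-1)}$ and $K<1$. Both limits are locally uniform in $v$. Thus $\max_\tau G$ is a positive continuous function of $v\neq0$, homogeneous of degree $-1$, and

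$$D=\{0\}\cup\{v:\max\nolimits_\tau G\ge1\}.$$

This proves the assertions about $D$. For interior $v\ne0$ there are exactly two roots, with $G'>0$ at the first and $G'<0$ at the second.

Finally, $\nabla^2k_1$ is a positive multiple of

$$\operatorname{diag}(\varphi''(u_t))-(1-K/p)S^{-1}bb^T,\qquad b_t=\varphi'(u_t).$$

This matrix has at least $N-1$ positive eigenvalues. Its determinant has the sign of

$$1-(1-K/p)S^{-1}\sum_t\frac{\varphi'(u_t)^2}{\varphi''(u_t)}=\frac{d\log G}{d\log\tau}.$$

The types of the two stationary points follow. ∎

**THEOREM 2.** *Let $N\ge2$, $1<p\le2$ and $0<K<1$, and let demand be regular. Suppose $0<\epsilon=\epsilon_n\to0$ and*

$$n^{1-N}\epsilon^{-N(1-K)/2}\to\lambda\in[0,\infty].$$

*Put $\kappa=f(x^*)|D|/\det H$, and let $Z_n$ be the number of nonglobal local minima of $C_\epsilon$.*

(i) *If $\lambda<\infty$, then $Z_n$ converges in distribution to a Poisson variable of mean $\kappa\lambda$. With probability tending to one, $C_\epsilon$ has exactly $1+2Z_n$ stationary points.*

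(ii) *If $\lambda=\infty$, then $Z_n\to\infty$ in probability.*

*Consequently, the probability that the algorithm converges to a global minimizer of $C_\epsilon$ from every starting point tends to $e^{-\kappa\lambda}$.*

*Proof.* Put $\delta=\sqrt\epsilon$ and $\theta_n=\delta^{K-1}/(ns)$, so that $\theta_n\to\theta=\lambda^{1/N}$. Along any subsequence with $\delta\ge\rho$ we have $\theta_n\to0$ and $C_\epsilon=\tilde C_\epsilon$, and Lemma 2(a) gives the result. So assume $\delta<\rho$.

A stationary point at distance at least $\rho$ from all demand points is also stationary for $\tilde C_\epsilon$, and so equals $\tilde x_\epsilon$. With probability tending to one, no demand point is within $2\rho$ of $\tilde x$. By Lemma 4, $\tilde x_\epsilon$ is then the unique global minimizer of $C_\epsilon$. It remains to count the stationary points within $\rho$ of a demand point.

By Lemma 4, every stationary point is within $(A\theta_n+o(1))s$ of $\tilde x$. If $\theta=0$, Lemma 3 shows that, with probability tending to one, no demand point is within $\rho$ of this ball. That settles the case $\lambda=0$.

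Let $\theta>0$. Then $\delta=o(\rho)$, because $\rho^{K-1}/(ns)\to0$. Fix $R$, and consider the demand points $a_j=\tilde x+sz_j$ with $|z_j|\le R$. By Lemma 3, with probability tending to one, each is more than $2\rho$ from every other demand point. Within $\rho$ of such a point,

$$C_\epsilon(x)=\frac1nk_\epsilon(x-a_j)+\frac1n\sum_{i\ne j}\tilde k_\epsilon(x-a_i).$$

By Lemma 2(b,c), (6) and (7), the last term has gradient $sHz_j+o(s)$. Therefore

$$s^{-1}\nabla C_\epsilon(a_j+\delta u)=\theta_n\nabla k_1(u)+Hz_j+e_j(u),\qquad|u|\le\rho/\delta,\tag{9}$$

where $e_j=o(1)$ uniformly. By Lemma 2(d), the derivative of $e_j$ is at most $(\delta/s)A\rho/\delta=o(1)$.

Suppose $\theta<\infty$. Choose $R$ large enough that these demand points account for all remaining stationary points, and that $\theta H^{-1}D$ lies inside the ball of radius $R$. Put $v_j=-Hz_j/\theta$. The set $\{0\}\cup\partial D$ is compact and has measure zero. By Lemma 3, with limiting probability as close to one as desired, the $v_j$ lie in a fixed compact set disjoint from it.

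Since $\nabla k_1\to0$ at infinity, the zeros of (9) then lie in a fixed ball. By Lemma 5 and the stability of nondegenerate zeros under $C^1$-small perturbations, for large $n$ there are no zeros if $v_j\notin D$. If $v_j\in D$, there is exactly one local minimum and one saddle. Thus, with probability tending to one, $Z_n$ is the number of $z_j$ in $-\theta H^{-1}D$, and there are $1+2Z_n$ stationary points. Lemma 3 gives the Poisson limit, with mean

$$f(x^*)\theta^N|D|/\det H=\kappa\lambda.$$

Suppose instead that $\theta=\infty$. On $|u|=1$ we have $u\cdot\nabla k_1(u)\ge c$, so the field (9) points outward for large $n$. Each $a_j$ with $|z_j|\le R$ therefore has a local minimum within distance $\delta$. These minima are distinct and nonglobal. Since $R$ is arbitrary, Lemma 3 gives (ii).

For the last assertion, a unique stationary point attracts every run by Section 2, whereas a run started at a nonglobal local minimum stays there. ∎

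## 5. OPTIMALITY OF DEMAND POINTS

In the proof of Theorem 1(ii), the optimum is not a demand point. The probability of the contrary event has an exact asymptotic form. Define

$$E=\{v:\ v\cdot u\le\tfrac12u^THu+\|u\|_p^K\ \text{ for all }u\}.$$

This is a compact convex neighborhood of $0$. It expresses the same thresholding effect that concave power penalties produce in regression; see Knight and Fu (2000).

**THEOREM 3.** *Let $N\ge2$, $1<p\le2$ and $0<K<1$, and let demand be regular. Then*

$$\Pr(\text{some demand point minimizes }C_0)\sim\frac{f(x^*)|E|}{\det H}\;n^{1-N/(2-K)}.$$

*Proof.* The stated order is $nh^N$. By Lemma 3, the probability that two demand points lie within $2\rho$ of $\tilde x$ is $O((n\rho^N)^2)=o(nh^N)$. Discard this event and the exceptional events of Lemmas 2 and 4. All global minimizers then lie in the ball $V$ of radius $\rho$ about $\tilde x$.

Suppose $a_j=\tilde x+hw\in V$. On $V$, only the $j$th term distinguishes $C_0$ from $\tilde C_0$. Put $q(u)=\frac12u^THu+\|u\|_p^K$. For $a_j+hu\in V$, Lemma 2(b), (6) and (7) give

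$$h^{-2}[C_0(a_j+hu)-C_0(a_j)]=Hw\cdot u+q(u)+o\big((1+|w|+|u|)\,|u|\big).\tag{10}$$

If $a_j$ is optimal, taking $u=-w$ shows that $|w|\le A$. For bounded $w$, the error in (10) is $o(q(u))$, uniformly in $u$. Also $-Hw\cdot u\le q(u)$ automatically for large $|u|$, which covers the values of $u$ outside the range of (10).

Hence, for each fixed $\eta\in(0,1)$ and all large $n$,

$$-Hw\in(1-\eta)E\ \Longrightarrow\ a_j\text{ is optimal}\ \Longrightarrow\ -Hw\in(1+\eta)E.$$

Apply Lemma 3 with $\sigma=h$ and sum over $j$. The overlaps contribute $O((nh^N)^2)$. Letting $\eta\to0$ proves the theorem. ∎

As an illustration, take Euclidean distances and uniform demand on the unit disc. Then $H=KI$, and $D$ is a disc of radius $K(1-K)^{(1-K)/2}(2-K)^{K/2-1}$. In the critical range, the number of traps is approximately Poisson with mean

$$\frac{(1-K)^{1-K}(2-K)^{K-2}}{n\,\epsilon^{1-K}}.$$

For $K=\frac12$ this mean is about $0.385/(n\sqrt\epsilon)$, and a demand point is optimal with probability asymptotic to $\frac94\,2^{4/3}n^{-1/3}\approx5.7\,n^{-1/3}$.

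In the plane, lowering $K$ raises the order $n^{-1/(1-K)}$ of the smoothing required and slows the decay $n^{-K/(2-K)}$ of the probability that a cusp is optimal. Both effects agree with Morris's hypothesis about small $K$. The theorems are asymptotic, and they do not cover $p=1$, $N=1$, or the unsmoothed algorithm run from an arbitrary start without a first phase.
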